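# An Elementary Proof of the Robust PTAS for Machine Covering and Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs arrive at and depart from a system of $m$ identical parallel machines, and a job may be moved to another machine at a cost equal to its size. Skutella and Verschae proved that the makespan, or alternatively the minimum machine load, can be kept within a factor $1+\varepsilon$ of its optimum at a total cost of $2^{O(\frac1\varepsilon\log^2\frac1\varepsilon)}$ times the total size of all arrivals and departures. For fixed $\varepsilon$, each update takes polynomial time.

We give a short, self-contained proof of this theorem, with the same bound and for both objectives. Its main observation is that when the scale of the instance changes, one can afford to delete and reinsert all jobs except some of the largest. Schedules for different roundings therefore never have to be compared. At a fixed scale, two applications of the pigeonhole principle replace the sensitivity theory of integer programs.

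KEY WORDS: online scheduling, approximation schemes, reassignment factor, amortization, pigeonhole principle

## 1 Introduction

A *schedule* assigns each job $j$ of a set $J$, with size $p_j$, to one of $m$ identical machines. The *load* of a machine is the sum of the sizes of its jobs. In *machine covering* the smallest load is to be maximized, and we write $\mathrm{OPT}^-(J)$ for the optimum. In the *minimum makespan* problem, also called machine packing, the largest load is to be minimized, and we write $\mathrm{OPT}^+(J)$. With $p(J)=\sum_{j\in J}p_j$, we have $\mathrm{OPT}^-(J)\le p(J)/m\le \mathrm{OPT}^+(J)$. Jobs of size zero can be put anywhere, so we assume that all sizes are positive.

**The reassignment model.** The system is initially empty. Each *update* is the arrival of a new job or the departure of a present one. After each update the algorithm outputs a schedule of the present jobs, and it pays $p_j$ for each job $j$ that has changed machines. It is *$(1+\varepsilon)$-competitive* if all these schedules are within a factor $1+\varepsilon$ of optimal. It has *reassignment factor* $r$ if, at all times, its total payment is at most $r$ times the total size of the updates so far. A *robust PTAS* provides, for each fixed $\varepsilon>0$, a polynomial-time $(1+\varepsilon)$-competitive algorithm whose reassignment factor depends only on $\varepsilon$.

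For the makespan, Westbrook [16] obtained competitive ratio $6$ with a constant reassignment factor, and Andrews, Goemans, and Zhang [2] obtained $2+\varepsilon$. Skutella and Verschae [15] gave a robust PTAS for each of the two objectives, with $r=2^{O(\frac1\varepsilon\log^2\frac1\varepsilon)}$. This is the result we reprove.

**Related work.** Sanders, Sivadasan, and Skutella [14] study the stricter *migration factor*, under which budget cannot be saved for later updates. They give an approximation scheme for the makespan without departures, based on the sensitivity theorem of Cook et al. [4]. Deppert et al. [5] show that deterministic schemes of this kind need migration factor $2^{\Omega(1/\varepsilon)}$. For covering, no scheme with bounded migration factor exists [15, 10].

The proof in [15] maintains a lexicographically optimal schedule of a rounded instance. It encodes this schedule as the optimum of an integer program, estimates subdeterminants, and applies the sensitivity theorem. The delicate point comes when the optimum has drifted and the rounding must change. The old and new programs are then embedded in a common space, and the difference of their right-hand sides is bounded by counting regrouped jobs. A class of "trivial" instances needs its own argument.

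**Our contribution.** We prove the theorem for both objectives, with arrivals and departures, polynomial update time for fixed $\varepsilon$, and the same bound on $r$. The proof invokes no outside result. It differs from [15] in three ways.

1. A change of rounding is just a sequence of ordinary deletions and insertions. We delete jobs until each remaining one has its own machine, a state that suits both roundings. One inequality (Lemma 2) pays for this, whether the scale rises or falls and by however much.
2. The robustness of lexicographic optima follows from a direct counting argument (Lemma 4). No integer program or determinant appears.
3. A single grouping rule handles arrivals and departures of jobs of every size.

Several ingredients are inherited. Rounding and configurations go back to Hochbaum and Shmoys [11]. The estimate of the optimum is that of Alon et al. [1] and of [15], written in closed form. Lexicographic optima, the accumulation of small jobs, and changing the rounding only after a constant-factor drift all come from [15]. The balanced schedules used below are the familiar jump-optimal ones; see [10]. Paying for a rebuild with the preceding updates is standard, and is used for packing problems in [9, 3]. There the rebuild is charged against the entire volume, which is impossible for covering because a few jobs may be arbitrarily larger than the optimum.

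In Lemma 4, the first step is the support argument of Eisenbrand and Shmonin [7]; see [13] for a related use of lexicographic minima. The second step is the partial-sum argument of [8, 6], with proportional rounding in place of the Steinitz lemma [12]. The order of the bound in that lemma is not new.

The paper [15] also contains two extensions of its main theorem, one limiting the saved budget to $O(\varepsilon)\cdot\mathrm{OPT}$ and one to further objective functions. We do not treat these.

**Organization of the paper.** Section 2 defines the scale of an instance and shows how much update volume is needed to change it. Section 3 proves that lexicographic optima are robust. Section 4 gives an algorithm for one fixed scale, and Section 5 lets the scale vary.

## 2 An estimate of the optimum and the price of changing it

Call a schedule with minimum load $L$ *balanced* if removing any one job from its machine leaves load at most $L$ on that machine. The definition immediately gives the following property.

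> **(B)** In a balanced schedule, a machine with two or more jobs has load at most $2L$, and each of its jobs has size at most $L$. In particular, if there are fewer than $m$ jobs, then $L=0$ and every job is alone on its machine.

If a schedule is not balanced, take an offending job, on a machine of load $\ell$, and move it to a least loaded machine. This *improving move* replaces the loads $L$ and $\ell$ by two loads strictly between them. Hence a schedule that minimizes the sum of the squared loads is balanced.

For $0\le h<m$, let $V_h(J)$ be the total size that remains when the $h$ largest jobs are removed:
$$V_h(J)=\min\{p(J\setminus X): X\subseteq J,\ |X|\le h\}.$$
Adding or removing a job $j$ changes $V_h$ by at most $p_j$. Define
$$A(J)=\min_{0\le h<m}\frac{V_h(J)}{m-h}.$$

**Lemma 1.** $\mathrm{OPT}^-(J)\le A(J)\le 2\,\mathrm{OPT}^-(J)$.

*Proof.* In any schedule, at least $m-h$ machines hold none of the $h$ largest jobs, and together they carry at most $V_h(J)$. This gives the first inequality.

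For the second, take a balanced schedule with minimum load $L$, and let $h<m$ be the number of machines with load above $2L$. By (B) each of them holds a single job. Thus $V_h(J)\le 2L(m-h)$, and $A(J)\le 2L\le 2\,\mathrm{OPT}^-(J)$. ∎

Let $H(J)$ consist of those among the $m-1$ largest jobs of $J$ whose size is at least $A(J)/2$. Ties are broken in a fixed way. If $|J|<m$, then $A(J)=0$ and $H(J)=J$. The next lemma says that any updates which change $A$ substantially can pay for all jobs outside $H(J)$.

**Lemma 2.** *If $|A(J')-A(J)|>A(J)/2$, then $p(J\setminus H(J))\le 4\,p(J\triangle J')$.*

*Proof.* Let $h=|H(J)|$, so that $p(J\setminus H(J))=V_h(J)$. By the definitions of $H$ and $A$,
$$V_h(J)-V_{m-1}(J)\le (m-1-h)\,\frac{A(J)}2\le \frac{V_h(J)}2,$$
so $V_h(J)\le 2V_{m-1}(J)$. Suppose that $p(J\triangle J')<V_h(J)/4$. Then for every $0\le g<m$,
$$|V_g(J')-V_g(J)|\le p(J\triangle J')\le \frac{V_{m-1}(J)}2\le \frac{V_g(J)}2 .$$
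Each term of the minimum defining $A$ thus stays between $1/2$ and $3/2$ times its old value. So does the minimum, contrary to the hypothesis. ∎

## 3 The robustness of lexicographic optima

In this section all jobs have one of $d$ fixed positive sizes $q_1,\dots,q_d$.

### 3.1 Canonical schedules

The *configuration* of a machine is the vector $c\in\mathbb N_0^d$ that counts its jobs of each size. A *profile* $x$ is a finite multiset of configurations, and $x_c$ denotes the multiplicity of $c$. Every schedule has a profile. The vector
$$b(x)=\sum_c x_c\cdot(c,1)\in\mathbb N_0^{d+1}$$
records the instance that $x$ schedules, namely the number of jobs of each size and the number of machines.

Order the configurations totally by load, breaking ties lexicographically. For covering, a smaller load counts as *worse*. For the makespan, a larger load does. This is the only difference between our algorithms for the two problems.

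For distinct profiles, write $x\prec y$ if the worst configuration $c$ with $x_c\ne y_c$ satisfies $x_c<y_c$. This is a total order, and it is preserved when the same profile is added to both sides. A profile $x$, and any schedule with that profile, is *canonical* if $x$ is the $\prec$-minimum of the finitely many profiles $y$ with $b(y)=b(x)$.

**Lemma 3.**

(a) *A canonical schedule is optimal and balanced.*

(b) *Let $x,y$ be canonical, possibly equal. If profiles $u\le x$ and $v\le y$ (componentwise) satisfy $b(u)=b(v)$, then $u=v$.*

*Proof.* (a) Let $x$ be canonical. If a profile $y$ of the same instance had a better objective value, the worst configuration of $x$ would be worse than all those of $y$, giving $y\prec x$. An improving move replaces two configurations by two that are both better than the worse of the old ones. It too would give a profile preceding $x$.

(b) If $v\prec u$, then $x-u+v\prec x$, although both have the same vector $b$. Likewise, $u\prec v$ contradicts the minimality of $y$. ∎

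### 3.2 Adding or removing one job

For an integer $\Delta\ge1$, put
$$s=4(d+1)^2\Delta,\qquad D=s\,(2s\Delta+3)^{d+1}. \tag{1}$$

**Lemma 4.** *Let $x,y$ be canonical profiles whose configurations have entries at most $\Delta$, and let $\|b(x)-b(y)\|_\infty\le1$. After their common part is removed, each of them has at most $D$ configurations left, counted with multiplicity.*

*Proof.* Let $u=x-\min(x,y)$ and $v=y-\min(x,y)$. These profiles have disjoint supports, and $\|b(u)-b(v)\|_\infty\le1$.

*Few distinct configurations occur.* Suppose that $u$ contains $a\ge1$ distinct configurations. By Lemma 3(b), the $2^a$ subsets of them have distinct vectors $b$. These vectors all lie in $\{0,\dots,a\Delta\}^{d+1}$. Therefore
$$a\le(d+1)\log_2(1+a\Delta)\le 2(d+1)\sqrt{a\Delta},$$
which gives $a\le s$. The same holds for $v$.

*No configuration occurs often.* Let $N$ be the largest multiplicity in $u$ or $v$; we may assume $N\ge 1$. For $t=0,\dots,N$, define, rounding componentwise,
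$$u^t=\lfloor tu/N\rfloor,\qquad v^t=\lfloor tv/N\rfloor,\qquad z^t=b(u^t)-b(v^t).$$
Each entry of $\frac tN b(u)-b(u^t)$ lies in $[0,s\Delta]$, and the same holds for $v$. Hence $\|z^t\|_\infty\le s\Delta+1$.

Suppose that $z^t=z^{t'}$ with $t<t'$. Then the profiles $u^{t'}-u^t\le x$ and $v^{t'}-v^t\le y$ have the same vector $b$, so they are equal by Lemma 3(b). Their supports are disjoint, so both are empty. But a configuration of multiplicity $N$ occurs $t'-t$ times in one of them, a contradiction.

The integer vectors $z^0,\dots,z^N$ are thus distinct, and $N<(2s\Delta+3)^{d+1}$. Each of $u,v$ has at most $sN\le D$ elements. ∎

## 4 Maintaining a schedule at a fixed scale

Let $0<\varepsilon\le1$, $k=\lceil30/\varepsilon\rceil$, and $\delta=1/k$. We describe an algorithm with a parameter $T\ge 0$, its *scale*. It starts from fewer than $m$ jobs, each of size at least $T/2$ and each on its own machine. It then accepts insertions and deletions, under the promise that every job set $J$ it holds satisfies
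$$\mathrm{OPT}^-(J)\le 3T/2. \tag{2}$$

If $T=0$, the promise means that there are always fewer than $m$ jobs. We put each inserted job on an empty machine, which is optimal for both objectives and moves nothing. Lemmas 6 and 7 below are then obvious. For the rest of this section let $T>0$, and choose the unit of size so that $T=k^2$.

### 4.1 Packets and their labels

A job is *big* if its size is at least $k$, and *small* otherwise. The jobs are partitioned into *packets* and a *pool*. The pool sits on machine 1, and each packet sits on a single machine. The initial jobs are big, and each forms a packet of its own.

Let $q_i=k(1+\delta)^{i-1}$ for $i=1,\dots,d$, where $q_d$ is the first term above $2k^2$. Then $d=O(k\log k)$ and $q_d\le4k^2$. When a packet is created, it receives as its permanent *label* the largest $q_i$ that does not exceed its size. It is *huge* if its label is $q_d$. We keep the schedule of the packets canonical, with the labels as sizes. By (B) and Lemma 3(a), this holds initially.

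FIXED-SCALE($T$), on the insertion or deletion of a job $j$:

1. If $j$ is inserted, add it to the pool. If $j$ is deleted, remove it from its packet or from the pool.
2. If a packet has lost total size at least $1$ since its creation, *dissolve* it: put its remaining jobs into the pool.
3. While the pool has total size at least $k$, take from it an inclusion-minimal set of total size at least $k$, and make this set a packet.

After each dissolution and each creation, *repair* the schedule of the packets so that it is canonical again. The proof of Lemma 6 says how.

By minimality, a packet is either a single big job or a set of small jobs of total size below $2k$. In particular, a huge packet is a single job. Between operations the pool has size below $k$, so every big job is a packet. At every repair and between operations, a packet $Q$ with label $q$ satisfies
$$p(Q)\ge q-1\ge(1-\delta)q,\qquad\text{and}\qquad p(Q)\le(1+\delta)q\ \text{ unless $Q$ is huge}. \tag{3}$$
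The *label load* of a machine is the sum of the labels of its packets.

**Lemma 5.** *In a canonical schedule of the packets, no huge packet shares its machine with another packet, and all label loads are at most $4k^2$.*

*Proof.* Let $L$ be the minimum label load. By (3) and (2), $(1-\delta)L\le\mathrm{OPT}^-(J)\le 3k^2/2$. Hence $L\le2k^2<q_d\le 4k^2$. Both claims now follow from Lemma 3(a) and (B). ∎

A machine therefore holds at most $4k$ packets. We use Lemma 4 with $\Delta=4k$, for which (1) gives $D=2^{O(k\log^2k)}$.

### 4.2 Cost and approximation guarantee

**Lemma 6.** *Under promise (2), insertions and deletions of total size $W$ cost $O(k^2D)\cdot W$, even if placing an inserted job is charged as a move. For fixed $\varepsilon$, each operation takes polynomial time.*

*Proof.* Consider one repair. The multiset of labels changes by one element. By Lemma 4, the old and new canonical profiles share at least $m-D$ configurations. Leave untouched a set of machines realizing the common part, except for the machine of the dissolved packet, if there is one.

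At most $D+1$ machines remain. Their packets, including the new packet if there is one, exactly fill the remaining configurations of the new profile. Redistribute them accordingly. An old huge packet has a configuration to itself both before and after, so it can stay where it is. By Lemma 5 and (3), the old packets that move have total size at most $5k^2(D+1)$.

Now count the repairs. Each dissolution is caused by deletions of total size at least $1$ from that packet, so there are at most $W$ dissolutions. Each returns size less than $2k$ to the pool. Including inserted jobs, a total size of at most $W+2kW\le3kW$ enters the pool. The pool starts empty and each creation removes size at least $k$, so there are at most $3W$ creations. Counting also the moves into and out of the pool, the cost is at most
$$4W\cdot5k^2(D+1)+6kW.$$
The ratio of this bound to $W$ does not depend on the unit of size.

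An operation causes at most one dissolution and two creations. In each repair, the new profile arises from the old one by replacing at most $D$ configurations with configurations from $\{0,\dots,4k\}^d$. The number of such candidates is bounded in terms of $k$. We enumerate them and take the $\prec$-smallest one with the correct vector $b$. ∎

**Lemma 7.** *Under promise (2), if the job set after an operation (or initially) satisfies $\mathrm{OPT}^-(J)\ge T/4$, then its schedule is within a factor $1+\varepsilon$ of optimal for the chosen objective.*

*Proof.* Let $\mathrm{OPT}$ be the optimum for that objective. Since $\mathrm{OPT}\ge k^2/4$, we have $k\le4\delta\,\mathrm{OPT}$.

We first turn an optimal schedule of the jobs into a schedule $S$ of the packets. The big jobs stay where they are. Let $w_i$ be the total size of the small jobs on machine $i$, and cut $[0,\sum_i w_i)$ into consecutive half-open intervals of lengths $w_1,\dots,w_m$. Lay the packets of small jobs and the pool end to end along the same segment. Give each piece to the machine whose interval contains its left endpoint. This amounts to shifting each cut to the right by less than $2k$, so every load changes by less than $2k$. Finally, discard the pool. Each load in $S$ differs from the corresponding load in the optimal schedule by at most $3k\le12\delta\,\mathrm{OPT}$.

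*Covering.* Every machine of $S$ has label load at least $(1-12\delta)\mathrm{OPT}/(1+\delta)$. This follows from (3) if the machine has no huge packet, and from $q_d>\mathrm{OPT}$ otherwise. By Lemma 3(a), the canonical schedule obeys the same bound. By (3), its true loads are at least
$$\frac{1-\delta}{1+\delta}(1-12\delta)\,\mathrm{OPT}\ge(1-14\delta)\,\mathrm{OPT}\ge\frac{\mathrm{OPT}}{1+\varepsilon}.$$

*Makespan.* By (3), all label loads of $S$ are at most $(1+12\delta)\mathrm{OPT}/(1-\delta)$. By Lemma 3(a), so are those of the canonical schedule. There, a machine without a huge packet holds packets of total size at most
$$\frac{1+\delta}{1-\delta}(1+12\delta)\,\mathrm{OPT}\le(1+16\delta)\,\mathrm{OPT}.$$
A huge packet is the only packet on its machine, and being a single job it has size at most $\mathrm{OPT}$. The pool adds less than $4\delta\,\mathrm{OPT}$. The makespan is thus at most $(1+20\delta)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. ∎

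## 5 Changing the scale

The full algorithm stores a *reference set* $R$, initially empty, and runs FIXED-SCALE($T$) with $T=A(R)$.

RESTART, on an update that turns the job set $J$ into $J'$:

1. If $|A(J')-T|\le T/2$, pass the update to FIXED-SCALE($T$).
2. Otherwise, let $K=H(R)\cap H(J')$ and do the following.
   - (a) Delete the jobs of $J\setminus K$, one at a time, using FIXED-SCALE($T$).
   - (b) Set $R\leftarrow J'$ and $T\leftarrow A(J')$. Start a new run of FIXED-SCALE($T$) with the jobs of $K$ on their present machines.
   - (c) Insert the jobs of $J'\setminus K$, one at a time.

The intermediate schedules are only simulated, and the last one is output. Any job whose machine differs between two consecutive outputs was moved or inserted in the simulation. Lemma 6 therefore accounts for its cost.

**Theorem 1 (Skutella and Verschae [15]).** *For machine covering, and likewise for minimum makespan, on identical machines with job arrivals and departures, there is for every $\varepsilon>0$ a deterministic $(1+\varepsilon)$-competitive algorithm whose reassignment factor depends only on $\varepsilon$ and is $2^{O(\frac1\varepsilon\log^2\frac1\varepsilon)}$ as $\varepsilon\to0$. For fixed $\varepsilon$, each update takes polynomial time.*

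*Proof.* We may assume $\varepsilon\le1$, and we use RESTART.

*The algorithm is well defined.* A job in $K$ belongs to both the old reference set and $J'$. It has therefore been present throughout, and $K\subseteq J$.

Every job set held by a run at scale $T$ is contained in a set whose estimate $A$ is at most $3T/2$. Since removing jobs cannot increase $\mathrm{OPT}^-$, Lemma 1 gives promise (2).

The set $K$ has fewer than $m$ jobs, and each has size at least $T/2$ for both the old and the new $T$. If the old scale is positive, these jobs are big, so after step 2(a) they are exactly the packets. By Lemma 3(a) and (B), they sit on distinct machines. At scale zero this always holds. Thus step 2(b) supplies a valid starting state.

*Competitiveness and running time.* After every update, the current job set has $A\ge T/2$, and hence $\mathrm{OPT}^-\ge T/4$ by Lemma 1. Lemma 7 gives the ratio $1+\varepsilon$. We compute $A$ and $H$ by sorting, and an update causes at most $|J|+|J'|$ operations of FIXED-SCALE. By Lemma 6 the time is polynomial.

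*Reassignment cost.* Stop at any time, and let $U$ be the total size of the updates so far. Let $R_0,\dots,R_\ell$ be the successive reference sets, and put $P_i=p(R_i\setminus H(R_i))$. For $i<\ell$, let $U_i$ be the total size of the updates that lead from $R_i$ to $R_{i+1}$, so that $\sum_{i<\ell} U_i\le U$. Lemma 2 gives $P_i\le4U_i$ for $i<\ell$. Also $P_\ell\le p(R_\ell)\le U$. Hence $\sum_{i\le\ell} P_i\le5U$.

Consider a job that is deleted or inserted in the restart from $R_i$ to $R_{i+1}$. It is not in $K$. So it lies in $R_i\setminus H(R_i)$, or it lies in $R_{i+1}\setminus H(R_{i+1})$, or it is missing from one of $R_i,R_{i+1}$. In the last case it arrived or departed between them. In this restart the job is deleted at most once and inserted at most once. All operations given to all runs of FIXED-SCALE, including those of step 1, thus have total size at most
$$U+2\sum_{i<\ell}(P_i+P_{i+1}+U_i)\le 23\,U.$$
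By Lemma 6, the total cost is $O(k^2D)\cdot U=2^{O(\frac1\varepsilon\log^2\frac1\varepsilon)}\cdot U$. ∎
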